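# Constrained quantization for subanalytic measures: existence and rationality of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained quantization a probability measure is approximated using $n$ points from a prescribed closed set, the constraint. The constrained quantization dimension records how fast the optimal error approaches its limit. It has been calculated in particular cases, such as a uniform distribution on one side of an equilateral triangle with the other two sides as the constraint. We prove that it exists and is a rational number for every compactly supported subanalytic probability measure and every closed subanalytic constraint, for any semialgebraic norm and any rational order. This covers analytic densities on compact real-analytic submanifolds. For the squared Euclidean distance, we show that every nonnegative rational number occurs and that the constrained quantization coefficient can vanish. For uniform distributions on compact $C^\infty$ manifolds with boundary, the dimension can be irrational or fail to exist.

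## 1. Introduction

Fix a norm on $\mathbb R^l$, a number $r>0$, a compactly supported Borel probability measure $P$, and a nonempty closed set $S$, called the *constraint*. The *$n$th constrained quantization error* of order $r$ is
$$V_n=\inf\Big\{\int\min_{a\in\alpha}\|p-a\|^r\,dP(p):\ \alpha\subseteq S,\ 1\le\operatorname{card}\alpha\le n\Big\}.$$
Put $V_\infty=\lim V_n$. The *constrained quantization dimension* and the *$\kappa$-dimensional constrained quantization coefficient* are the limits
$$D_r(P;S)=\lim_{n\to\infty}\frac{r\log n}{-\log(V_n-V_\infty)},\qquad \lim_{n\to\infty}n^{r/\kappa}(V_n-V_\infty),$$
when they exist. The first quotient is read as $0$ if $V_n=V_\infty$.

Without a constraint, an absolutely continuous $P$ has dimension $l$ and a finite positive coefficient [BW, GL]. The constrained notions are due to Pandey and Roychowdhury [PR1, PR2]. Biteng, Caguiat, Deb, Roychowdhury and Vela Villanueva [B] treated the uniform distribution on the base of an equilateral triangle of side $2$, with the other sides as the constraint. They obtained dimension $1$ and coefficient $1/12$. They suggested considering other triangles and measures, and noted that the dimension need not be that of the support. In these papers the limits come from explicit formulas for $V_n$. Qian [Q] proved general upper and lower bounds by projecting $P$ onto $S$. His lower bounds require a growth condition on the distance, and the two bounds differ in general.

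We ask whether the dimension exists for all measures and constraints described by analytic equations and inequalities, and which values it takes. Call $P$ *subanalytic* if it is the image of a measure $\rho(x)\,dx$ on $\Omega=(0,1)^d$ under a bounded map $X:\Omega\to\mathbb R^l$, where $\rho\ge0$ and $X$ are globally subanalytic. By cell decomposition and the area formula, this class contains uniform distributions on bounded subanalytic sets of any dimension, analytic densities on compact analytic submanifolds, and finite mixtures of these.

Our main result, Theorem 6.1, is the following.

> *If $P$ is subanalytic, $S$ is closed and subanalytic, the norm is semialgebraic and $r$ is rational, then $D_r(P;S)$ exists and is rational.*

The constraint may be singular, it may meet the support, and nearest points need not be unique. Theorem 6.2 shows that, for $r=2$ and the Euclidean norm, all nonnegative rationals occur and analyticity cannot be replaced by smoothness.

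The main difficulty is that the dimension is not determined at typical points of the support (Remark 6.3). It can be governed by sets that shrink as $n$ grows, and we have no advance bound on their complexity. In Section 3 we represent such a set by a generalized power series. In Section 4 we show that its resistance to quantization is witnessed by finitely many Jacobian inequalities. In Section 5 we solve these inequalities by finite sums with rational exponents, which gives a matching lower bound. Section 6 contains the main theorems.

**Remark 1.1.** The closest earlier rationality results known to us concern volumes of subanalytic families [CLR] and Hausdorff dimensions of definable metric spaces [MW]. Our function $A$ is a volume analogue of Hrushovski's coarse dimension [H], and its relation to Jacobians was suggested by Temkin's Kähler seminorm [T]. Lemma 4.1 adapts the weighted orders used in resolution of singularities [ATW, M]. Lemma 5.1 is in the spirit of Scanlon's work on valued fields with one derivation [S], and uses truncation as in [MR].

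## 2. Preliminaries

Until Section 6, $P$ is subanalytic, $S$ is compact and subanalytic, and $c:\mathbb R^l\times\mathbb R^l\to\mathbb R$ is continuous and semialgebraic. Put
$$c_0(x)=\min_{a\in S}c(X(x),a),\qquad e(x,a)=\rho(x)\big(c(X(x),a)-c_0(x)\big),$$
$$E_n=\inf_{\alpha\subseteq S,\ 1\le\operatorname{card}\alpha\le n}\int_\Omega\min_{a\in\alpha}e(x,a)\,dx .$$
By the Łojasiewicz inequality, $c$ is Hölder continuous on bounded sets. Taking nets of $S$ gives $E_n=O(n^{-\kappa})$ for some $\kappa>0$.

*Definable* refers to $\mathbb R_{\rm an}$, the real field with restricted analytic functions. Its definable sets are the globally subanalytic sets. A *model* is an elementary extension of $\mathbb R_{\rm an}$, and $\langle b\rangle$ is the submodel generated by $b$. A *valued model* is a model with a proper convex subring, whose valuation is written $v$. The Hahn field $k((t^\Gamma))$ consists of the series $\sum z_\gamma t^\gamma$ with well-ordered support.

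**Note 2.1.** We use the following known facts.

**(F1)** $\mathbb R_{\rm an}$ is o-minimal, and a nonzero definable germ at $0^+$ is asymptotic to $C\varepsilon^q$ with $q\in\mathbb Q$. The model $\langle b\rangle$ is obtained from $\mathbb R$ and $b$ by field operations, roots and restricted analytic functions [DMM].

**(F2)** Embeddings of valued models are elementary. Suppose a convex subring $\mathcal V$ of a model contains a submodel $K$. Then there is a submodel $K\subseteq K^\circ\subseteq\mathcal V$ such that each $z\in\mathcal V$ is congruent to a unique $z^\circ\in K^\circ$ modulo the maximal ideal of $\mathcal V$ [DL].

**(F3)** Call a derivation of a model *analytic* if it kills $\mathbb R$ and obeys the chain rule for restricted analytic functions. Such derivations are determined by their values on generators and are closed under commutators. They extend with arbitrary values on definably independent new generators [FK]. If $k$ is a model, Taylor expansion makes $k((t^{\mathbb R}))$ a valued model, and analytic derivations of $k$, applied to coefficients, are analytic on it [DMM, KP].

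**(F4)** A real closed valued extension of $k((t^{\mathbb R}))$, with convex valuation ring, residue field $k'$ and value group $\Gamma$, embeds over $k((t^{\mathbb R}))$ in $k'((t^\Gamma))$ as a valued field. This is Kaplansky's theorem [K], applied after extending the coefficient field and the group of monomials.

**Lemma 2.2.** *For a uniformly bounded definable family $W_y\subseteq\mathbb R^j$ there is a definable function $\operatorname{sz}(W_y)\ge0$ of $y$ such that, for every $0<\eta<1$,*
$$\operatorname{sz}(W_y)\le\operatorname{vol}(W_y)\le C_\eta\operatorname{sz}(W_y)^{1-\eta}.$$

*Proof.* Assume $W_y\subseteq[0,1]^j$. For a definable $w(y,z)\in[0,1]$ with $z\in[0,1]$, the function
$$w^\flat(y)=\sup_{h>0}h\cdot\operatorname{length}\{z:w(y,z)\ge h\}$$
is definable. It satisfies $w^\flat\le\int w\,dz\le w^\flat(1+\log(1/w^\flat))$. The last expression is increasing and concave in $w^\flat$. Apply this operation $j$ times to the indicator of $W_y$ and use Jensen's inequality. ∎

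Let $t$ be a positive element of a model, smaller than every positive real. A first-order statement about $t$ in $\mathbb R_{\rm an}$ holds exactly when it holds for all small real $\varepsilon>0$. Put
$$\operatorname{ord}z=\sup\{q\in\mathbb Q:|z|<t^q\},\qquad \operatorname{ord}W=\operatorname{ord}\operatorname{sz}(W).$$
On $k((t^{\mathbb R}))$ we have $\operatorname{ord}=v$. If $W$ is definable over $t$ and has finite order, then $\operatorname{vol}(W_\varepsilon)=\varepsilon^{\operatorname{ord}W+o(1)}$. By Lemma 2.2, monotonicity of volume and Fubini's theorem give first-order inequalities between sizes, and these hold in every model.

For a tuple $x$ bounded by a real number and any tuple $b$, define
$$A(x/b)=\sup\{\operatorname{ord}W:\ x\in W,\ W\text{ definable over }t,b\}\in[0,\infty],$$
where $W$ is also bounded by a real number. Write $A(x)$ when $b$ is empty. Adding parameters cannot decrease $A$.

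**Lemma 2.3.**

(i) $A(x,y/b)=A(x/b)+A(y/x,b)$.

(ii) *For a single element $z$, $A(z/b)=\sup\{\operatorname{ord}(z-y):y\in\langle t,b\rangle\}$.*

(iii) *Let $x$ be a $d$-tuple and $b$ a tuple in $k((t^{\mathbb R}))$. If $D_1,\dots,D_d$ are analytic derivations of $k$ whose extensions kill $b$, then $A(x/b)\le v(\det(D_ix_j))$.*

*Proof.* (i) Let $U\ni x$ and $W_x\ni y$ with $\operatorname{ord}W_x>q\in\mathbb Q$. The set
$$\{(x',y'):x'\in U,\ \operatorname{sz}(W_{x'})\le t^q,\ y'\in W_{x'}\}$$
contains $(x,y)$ and has order at least $\operatorname{ord}U+q$. This proves one inequality. Conversely, let $W\ni(x,y)$ and let $q>A(y/x,b)$ be rational. The set $U=\{x':\operatorname{sz}(W_{x'})\ge t^q\}$ contains $x$, so $\operatorname{ord}W\le\operatorname{ord}U+q\le A(x/b)+q$.

(ii) A subset of the line definable over $t,b$ is a finite union of points and intervals with endpoints in $\langle t,b\rangle$.

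(iii) Take $y_j\in\langle t,b,x_1,\dots,x_{j-1}\rangle$. By (F1) and the chain rule, the column $(D_iy_j)_i$ is a linear combination of the columns $(D_ix_m)_i$ with $m<j$. Hence $\det(D_ix_j)=\det(D_i(x_j-y_j))$, which has valuation at least $\sum_jv(x_j-y_j)$. Now use (i) and (ii). ∎

## 3. An upper bound for the constrained quantization error

Fix $\theta>0$. Call a point $x\in\Omega$ of a model containing $t$ *hard* if $A(x)<\infty$ and
$$\operatorname{ord}e(x',a)>1-A(x)\quad\Longrightarrow\quad A(x'/a)\ge A(x)+\theta \tag{1}$$
for all $a\in S$ and all $x'$ of the same type as $x$ over $t$, in any model.

**Proposition 3.1.** *If there is no hard point, then $\limsup\frac{\log n}{-\log E_n}<\theta$.*

*Proof.* For each $x$ we find $\delta\in(0,\theta)$ and a set $U\ni x$, definable over $t$, with the following property. For small $\varepsilon$, some $\alpha\subseteq S$ with at most $\lceil\varepsilon^{-\theta+\delta}\rceil$ points satisfies $\int_{U_\varepsilon}\min_\alpha e\le\varepsilon$. By compactness of the space of types, finitely many such sets cover $\Omega$, and the proposition follows.

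Suppose $A(x)=\infty$. The size of $\{\rho>1/\varepsilon\}$ is zero or asymptotic to $C\varepsilon^q$, and integrability of $\rho$ forces $q>1$. Thus $\rho\in L^p$ for some $p>1$. By Hölder's inequality, a set $U$ of large order and a single point of $S$ suffice.

Suppose $A(x)<\infty$. After replacing $x$ by a point of the same type, there are $a\in S$, $q\in\mathbb Q$ and $\delta>0$ with
$$\operatorname{ord}e(x,a)>q>1-A(x),\qquad A(x/a)<A(x)+\theta-4\delta .$$
Let $\pi_S$ be a definable nearest-point map onto $S$. By Lemma 2.3 and compactness, there is $\zeta\in[0,1]^l$ in a larger model with $A(\zeta/x,a)=0$. Put $b=a+t^M\zeta$, where $M$ is a large integer. Markov's inequality gives $\operatorname{ord}\rho(x)>-\infty$, so Hölder continuity gives $e(x,\pi_Sb)\le t^q$.

We have $A(b)\le A(b/a)=A(b/x,a)=lM$. Additivity therefore gives $A(x/a,b)=A(x/a)$, and
$$A(b/x)-A(b)=A(x/b)-A(x)\le A(x/a,b)-A(x)<\theta-4\delta .$$
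Choose $Z\ni b$, definable over $t$, with $\operatorname{ord}Z>A(b)-\delta$. The set $Z_x=\{b'\in Z:e(x,\pi_Sb')\le t^q\}$ contains $b$. Hence there is a rational $q'$ with
$$\operatorname{ord}Z_x<q'<\operatorname{ord}Z+\theta-3\delta .$$
Choose $U\ni x$ with $\operatorname{ord}U>1-q$ and $\operatorname{sz}(Z_{x'})\ge t^{q'}$ for all $x'\in U$.

Now replace $t$ by a small real $\varepsilon$. Draw $\lceil\varepsilon^{-\theta+\delta}\rceil$ independent uniform points from $Z_\varepsilon$ and project them to $S$. For each $x'\in U_\varepsilon$, a single draw has $e\le\varepsilon^q$ with probability at least $\varepsilon^{\theta-2\delta}$. The expected integral over $U_\varepsilon$ is therefore at most $\varepsilon^q\operatorname{vol}(U_\varepsilon)+C\exp(-\varepsilon^{-\delta})\le\varepsilon$. ∎

We next represent a point by a Hahn series. Write $k[\partial]$ for the ring of linear differential operators over $k$, which is left Noetherian.

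**Lemma 3.2.** *Let $A(x)<\infty$. There are a model $k$ with commuting analytic derivations $\partial_1,\dots,\partial_d$, elements $u_j\in k$ with $\partial_iu_j=\delta_{ij}$, and a $d$-tuple $\varphi$ in $K=k((t^{\mathbb R}))$ such that:*

(i) *$\varphi$ has the type of $x$ over $t$, and $\det(\partial_i\varphi_j)=t^{A(x)}$;*

(ii) *$k$ is an injective $k[\partial]$-module.*

*Proof.* Let $k_0=\mathbb R$. Suppose $F=\langle t,x_1,\dots,x_{j-1}\rangle$ has been embedded in $k_{j-1}((t^{\mathbb R}))$, and put $\gamma_j=\sup_{y\in F}\operatorname{ord}(x_j-y)<\infty$. We realize the cut of $x_j$ over $F$ by
$$\varphi_j=y_j+t^{\gamma_j}u_j,\qquad y_j\in k_{j-1}((t^{\mathbb R})),\quad u_j\notin k_{j-1},$$
and put $k_j=\langle k_{j-1},u_j\rangle$.

If the supremum is not attained, the approximations to $x_j$ define nested valuation balls. Take $y_j$ in their intersection, which is nonempty in a Hahn field, and take any new $u_j$.

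If the supremum is attained, let $y_j\in F$ attain it. For $z\in F$ with $v(z)\ge\gamma_j$, the sign of $x_j-y_j-z$ depends only on the coefficient of $t^{\gamma_j}$ in $z$. This defines a cut among these coefficients, and we let $u_j$ realize it.

By o-minimality the embedding extends by $x_j\mapsto\varphi_j$. With $\partial_i=\partial/\partial u_i$, the matrix $(\partial_i\varphi_j)$ is triangular with diagonal entries $t^{\gamma_j}$. Lemma 2.3 gives (i).

For (ii) we enlarge $k_d$. Given a left ideal $\mathcal L$ and a $k[\partial]$-linear map $g:\mathcal L\to k$, the module
$$W=(k\oplus k[\partial])/\{(g(L),-L):L\in\mathcal L\}$$
contains $k$ and an element $y$ with $Ly=g(L)$ for all $L\in\mathcal L$. Extend $1$ to a $k$-basis of $W$, and adjoin the other basis vectors to $k$ as definably independent elements. By (F3) the derivations extend so as to agree with those of $W$. They commute because they commute on generators. Iterate this construction and take unions. Left ideals are finitely generated, so we reach a field in which every such system is solvable. Baer's criterion gives (ii). ∎

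## 4. Jacobian inequalities at a hard point

In this section and the next, $x$ is hard, $s=1-A(x)$, and $k,K,u,\varphi$ are given by Lemma 3.2. Note that $\rho(\varphi)>0$, since otherwise (1) fails for any real $a\in S$.

Let $B$ be a tuple of $l+1$ indeterminates, and extend the derivations to $K(B)$ by $\partial_iB=0$. For $y\in K(B)^d$ put $\Delta_y=\det(\partial_iy_j)$.

Let $L=k'((t^\Gamma))\supseteq K$ with $\Gamma$ divisible, and let $b\in L^{l+1}$. Put $\mathcal A=k'[[w_1,\dots,w_d]]((t^\Gamma))$. This is the ring of power series in $w$ over $L$ whose coefficients have their supports in one well-ordered set. The least valuation $V(g)$ of a coefficient of $g$ is attained, and $V$ is a valuation on $\mathcal A$. If $V(g)\ge0$, its reduction is $\bar g\in k'[[w]]$. Call $g$ *dominated* if $V(g)=v(g(0))<\infty$. Such a $g$ is invertible in $\mathcal A$.

The monoid generated by a well-ordered set of nonnegative exponents is well ordered [N]. Hence substitution of $\psi\in\mathcal A^d$, with $\psi(0)=0$ and $V(\psi_i)\ge0$, maps $\mathcal A$ into itself without decreasing $V$. If also $v(\det\psi'(0))=0$, the formal inverse of $\psi$ has the same properties, so the substitution preserves $V$.

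A *chart* at $b$ is a pair $(y,\gamma)\in K(B)^d\times\Gamma^d$ with $y$ regular at $b$ and $\Delta_y(b)\ne0$. We call the $\gamma_i$ its *radii*. Let $\partial/\partial y_i$ be the combinations of the $\partial_j$ dual to $y$. The *expansion* of a function $g$ regular at $b$ and the *index* of the chart are
$$\sum_\alpha(\partial_y^\alpha g)(b)\,t^{\alpha\cdot\gamma}\frac{w^\alpha}{\alpha!},\qquad J=\sum_i\gamma_i-v(\Delta_y(b)).$$
We identify functions with their expansions.

A *chain* at $b$ is a finite sequence of charts, each with a ring $R\subseteq K(B)$. It starts from $(u,0)$ and $R=K[B]$, and proceeds by the following moves.

* **(M1)** Keep $y$ and $R$, and increase some radii.
* **(M2)** Pass to a chart $(y',\gamma')$ of the same index, where $y_i'\in R$ and $V(y_i')\ge\gamma_i'$ in the old chart. Replace $R$ by $R[1/\Delta_{y'}]$.

Equality of the indices in (M2) says that the Jacobian of $(t^{-\gamma_i'}y_i')_i$ with respect to $w$ has valuation $0$ at the origin. Thus both moves change expansions by substitutions of the kind just described. Initially all expansions lie in $\mathcal A$, since differentiation in $K$ does not enlarge supports. By induction, in every chart of a chain,
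$$\Delta_y\text{ is dominated},\qquad \partial R/\partial y_i\subseteq R,\qquad R\text{ expands into }\mathcal A. \tag{2}$$

**Lemma 4.1.** *Let $f\in K[B]$ and $f(b)\ne0$. There is a chain at $b$ in whose last chart $f$ is dominated and $v(y_i(b))\ge\gamma_i$ for all $i$.*

*Proof.* In the current chart put $F=t^{-V(f)}f$ and $\xi_i=t^{-\gamma_i}y_i=\xi_i(0)+w_i$. We maintain $V(\xi_i)\ge0$, and stop when $\bar F(0)\ne0$.

A *field of level $j$* is a derivation $\sum_{m\ge j}g_m\,\partial/\partial w_m$ with $g_m\in\mathcal A$ and $V(g_m)\ge0$. We also maintain rational weights $1\ge\omega_1\ge\dots\ge\omega_d\ge0$, initially zero, with this property:

(W) Whenever $\omega_i>0$, we have $\xi_i=Y_1\cdots Y_qF$ for fields of levels $j_1,\dots,j_q\le i$ with $\omega_{j_1}+\dots+\omega_{j_q}=1-\omega_i$.

The $\omega$-order of a series is the least value of $\omega\cdot\alpha$ over its monomials $w^\alpha$. A field of level $j$ lowers the $\omega$-order of a reduction by at most $\omega_j$. Therefore
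$$\bar F\text{ has }\omega\text{-order}\ge1\quad\Longrightarrow\quad\bar\xi_i(0)=0\text{ whenever }\omega_i>0. \tag{3}$$
Assume $\bar F(0)=0$. There are two cases.

*Case 1: the $\omega$-order of $\bar F$ is less than $1$.* Put $\omega_0=1$. Let $i$ be the largest index for which $\bar F$ has order at least $1$ for the weights $(\omega_1,\dots,\omega_i,\omega_i,\dots,\omega_i)$. Then $0\le i<d$. Let $\mu$ be the least number for which the same holds for $(\omega_1,\dots,\omega_i,\mu,\dots,\mu)$. Then $\omega_{i+1}<\mu\le\omega_i$, and some monomial $w^\alpha$ of $\bar F$ satisfies
$$\mu=\Big(1-\sum_{j\le i}\omega_j\alpha_j\Big)\Big/\sum_{j>i}\alpha_j . \tag{4}$$
Indeed, $\mu$ is the supremum of such quotients, and only finitely many of their values exceed any positive number.

Choose $m>i$ with $\alpha_m>0$, and let $\alpha'$ be $\alpha$ with $\alpha_m$ lowered by one. Put $\xi'=\partial_w^{\alpha'}F$. This is a monomial in $t$ times an element of $R$. It has $V(\xi')\ge0$, and its reduction contains $w_m$. Thus (M2) lets us replace $\xi_m$ by $\xi'$ and move it to position $i+1$.

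Since $\xi_1,\dots,\xi_i$ are unchanged, fields of level at most $i+1$ keep their levels. Assign to the old $\partial/\partial w_j$ the level $\min(j,i+1)$. Then (W) holds for the weights $(\omega_1,\dots,\omega_i,\mu,0,\dots,0)$, which are lexicographically larger than $\omega$.

*Case 2: the $\omega$-order of $\bar F$ is at least $1$.* Then $\omega_1>0$. Write $F=\sum F_\alpha w^\alpha$, and let $\lambda$ be the least of the elements
$$\frac{v(\xi_i(0))}{\omega_i}\quad(\omega_i>0),\qquad \frac{v(F_\alpha)}{1-\omega\cdot\alpha}\quad(\omega\cdot\alpha<1).$$
The minimum exists because there are finitely many denominators and the numerators are well ordered. It is positive by the case assumption and (3), and finite because $F_0\ne0$.

Increase each $\gamma_i$ by $\lambda\omega_i$. In the new chart $V(t^{-\lambda}F)\ge0$, and the new coordinates $t^{-\lambda\omega_i}\xi_i$ have $V=0$. If $Y$ had level $j$, then $t^{\lambda\omega_j}Y$ has level $j$, because the weights are nonincreasing. So the identities in (W) hold for $t^{-\lambda}F$. The identity for $i=1$ forces $V(t^{-\lambda}F)=0$, so this is the new $F$.

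By the choice of $\lambda$, either the new $\bar F$ has a monomial of weight less than $1$, or a new $\bar\xi_i(0)$ with $\omega_i>0$ is nonzero. By (3), we now stop or are in Case 1.

For fixed $\omega_1,\dots,\omega_i$, the positive numbers (4) contain no infinite increasing sequence. Hence the weights cannot increase lexicographically forever, and the process stops. ∎

Once its functions and moves are fixed, being a chain is a countable list of first-order conditions on $b$ and the radii. The next lemma reduces this list to a finite one.

**Lemma 4.2.** *Fix the functions and moves of a chain, and an element $g$ of its last ring. There is an integer $n$ such that, for all $b\in K^{l+1}$ and all real radii for which these data form a chain, $V(g)$ is attained by a coefficient of degree at most $n$.*

*Proof.* Suppose the reduction of $t^{-V(g)}g$ has order $m$. Choose $\zeta\in\mathbb Q^d$ at which its homogeneous part of degree $m$ is nonzero, and put $w^0=t^\delta\zeta$. By Euler's identity, for each $j\le m$ some derivative of order $j$ of this homogeneous part is nonzero at $\zeta$. There is a gap between the least exponent of $t$ in $g$ and the others. So for small real $\delta>0$,
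$$\min_{|\alpha|=j}v\big(\partial_w^\alpha g(w^0)\big)=V(g)+(m-j)\delta\qquad(0\le j\le m).$$

The substitutions of the chain send $w^0$ to points of positive valuation in all earlier charts. Let $w^1$ be its image in the first chart. Evaluation at $w^0$ is a homomorphism $\pi:R\to K$ with $\pi(B)=b$. Its restriction to $K$ is
$$\tau(z)=\sum_\alpha\partial^\alpha z\,\frac{(w^1)^\alpha}{\alpha!}. \tag{5}$$
The map $\tau-\mathrm{id}$ raises valuations by at least a fixed positive amount. Hence $\tau$ is an automorphism of the valued field $K$.

Put $b'=\tau^{-1}b$. Then $\pi(g')=\tau(g'(b'))$ for every $g'\in R$. Evaluating a series or any of its derivatives gives valuation at least its $V$, and evaluating a dominated series gives exactly its $V$. Thus the same data form a chain at $b'$. There the numbers
$$\nu_j=\min_{|\alpha|=j}\big(v(\partial_y^\alpha g(b'))+\alpha\cdot\gamma\big)$$
satisfy $\nu_0>\nu_1>\dots>\nu_m$.

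If $m$ were unbounded, compactness would give a chain at a point of an elementary extension of $K$ for which $\nu_0>\nu_1>\cdots$ continues forever. Embed that extension in a Hahn field by (F4). By (2), the valuations of the coefficients of $g$ are well ordered, a contradiction. ∎

Applying Lemma 4.2 successively along a chain gives the following consequence. For $b\in K^{l+1}$ and real radii, the statement that the data form a chain in whose last chart a given $f$ is dominated is equivalent to finitely many of its defining conditions.

**Proposition 4.3.** *Let*
$$\mathcal S=\{(a,h):a\in S,\ 2e(\varphi,a)\le h,\ h\ge t^{s+2},\ v(h)>s\}.$$
*There are $N\in\mathbb N$ and finitely many $g\in K[B]^d$ such that, for each $b\in\mathcal S(K)$, one of them satisfies*
$$\theta+v(\Delta_g(b))\le\sum_{i=1}^d\min\{v(g_i(b)),N\}. \tag{6}$$

*Proof.* By compactness it suffices to find $g$ and $N$ for one point $b=(a,h)$ of $\mathcal S$ in an elementary extension of the valued model $K$.

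Apply (F2) to the convex hull of $K$. The first three conditions defining $\mathcal S$ define a closed set. The distance from $b^\circ$ to this set lies both in $K^\circ$ and in the maximal ideal of the hull, so it is zero. Also $v(h^\circ)=v(h)$. Thus $b^\circ\in\mathcal S(K^\circ)$, and (6) at $b^\circ$ implies (6) at $b$. We may therefore assume $b=b^\circ$. The valuation of each nonzero element of $K^\circ$ lies between two integers.

The set $\{(p,a,z):c(p,a)<z\}$ is open and semialgebraic. Hence it is a finite union of sets $\{Q_1>0,\dots,Q_q>0\}$ with real polynomials $Q_j$ [BCR, Theorem 2.7.2]. Choose one of these containing $(X(\varphi),a,c_0(\varphi)+h/\rho(\varphi))$. Regard the values of the $Q_j$ there as polynomials $f_j\in K[B]$ in $(a,h)$. Using (F4), apply Lemma 4.1 to $f=\prod f_j$.

We claim that the last chart has index $J\ge\theta$. Suppose not. By (F2) and the consequence of Lemma 4.2, there is also a point $(a,h)\in\mathcal S(K)$ with all $f_j(a,h)>0$, and a chain at that point with real radii, with $f$ dominated and $J<\theta$. Each $f_j$ is then dominated, because $V$ is a valuation.

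Adjoin definably independent $\zeta_1,\dots,\zeta_d$ to $k$, obtaining a model $k'$, and let $D_i=\partial/\partial\zeta_i$ over $k$. For $\eta>0$, let $\pi:R\to k'((t^{\mathbb R}))$ be evaluation at $w=t^\eta\zeta$. On $K$ it has the form (5). It fixes $t$ and preserves leading terms, and by the chain rule it commutes with restricted analytic functions. So it is an embedding of models on $K$, and $x'=\pi(\varphi)$ has the type of $x$.

Domination gives $\pi(f_j)>0$ for all $j$. Hence $e(x',a)<h$, and $\operatorname{ord}e(x',a)>s$. Moreover, $D_i\pi(g)=t^{\eta+\gamma_i}\pi(\partial g/\partial y_i)$ for $g\in R$. Lemma 2.3(iii) now gives
$$A(x'/a)\le v(\det(D_ix_j'))=A(x)+J+d\eta .$$
For small $\eta$ this contradicts (1), proving the claim.

Return to the chain at the original point $b$. Write $y_i=p_i/q_i$ with $p_i,q_i\in K[B]$ and $q_i(b)\ne0$. Expand $\Delta_y$ multilinearly using
$$\partial y_i=q_i^{-1}\partial p_i-y_iq_i^{-1}\partial q_i .$$
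Since $v(y_i(b))\ge\gamma_i$, the factor multiplying $\partial g_i$ has valuation at least $\gamma_i-v(g_i(b))$ at $b$, for either choice $g_i\in\{p_i,q_i\}$. Some term of the expansion has valuation at most $v(\Delta_y(b))$. For the corresponding $g$ we have $\Delta_g(b)\ne0$ and
$$\sum_iv(g_i(b))-v(\Delta_g(b))\ge J\ge\theta .$$
This gives (6) for a large integer $N$. ∎

## 5. A lower bound with a rational exponent

Let $\mathcal R=k[t^{\mathbb R}]\subseteq K$ be the ring of finite sums.

**Lemma 5.1.** *For every finite $\Lambda\subseteq K$ and every $n$, there is a map $\Lambda\to\mathcal R$ that fixes $\Lambda\cap\mathcal R$ and preserves leading terms. It can be chosen to preserve, modulo elements of valuation at least $n$, all relations $z_1+z_2=z_3$, $z_1z_2=z_3$ and $\partial_iz_1=z_2$ within $\Lambda$.*

*Proof.* In a nonprincipal ultrapower of $\mathcal R$ over $\mathbb N$, take the elements whose valuation exceeds some integer, modulo those whose valuation exceeds every integer. This is a valued differential $\mathcal R$-algebra $\mathcal M$. By countable saturation its Cauchy sequences converge. By Łoś's theorem, it suffices to construct a valuation-preserving homomorphism $\sigma:K\to\mathcal M$ of differential $\mathcal R$-algebras.

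Write $z|_\beta$ for the part of $z$ with exponents less than $\beta$. A set closed under truncation generates a ring closed under truncation [MR]. Indeed, in $(yz)|_\beta=\sum_\alpha y_\alpha t^\alpha z|_{\beta-\alpha}$, well-ordering allows only finitely many different factors $z|_{\beta-\alpha}$.

By Zorn's lemma, take a maximal such homomorphism $\sigma$ defined on a truncation-closed differential subalgebra $R$. Suppose $R\ne K$, and choose $y\notin R$ whose support has least order type. Its proper truncations lie in $R$, and its support has no largest element. Let $\gamma$ be the supremum of the support. If $\gamma=\infty$, then $\sigma$ extends by continuity to the closure of $R$, contradicting maximality. So $\gamma<\infty$.

Put $W=k[\partial]y$. Every $z\in W$ is supported below $\gamma$ and has $z|_\beta\in R$ for $\beta<\gamma$. Thus $R[W]$ is a truncation-closed differential algebra. Choose a $k$-basis $y_1,y_2,\dots$ of $W$ modulo $W\cap R$, and denote it by $\mathbf y$.

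We claim that every nonzero $Q\in R[Y_1,Y_2,\dots]$ satisfies
$$v(Q(\mathbf y))<v(Q^{(\alpha)}(\mathbf y))+|\alpha|\gamma\qquad(\alpha\ne0), \tag{7}$$
where $Q^{(\alpha)}$ is a partial derivative in $Y$. This is clear for constants, and we use induction on the degree. Put $\nu=\min_iv(\partial Q/\partial Y_i(\mathbf y))$. By induction $\nu<\infty$, and the right side of (7) exceeds $\nu+\gamma$ when $|\alpha|\ge2$. It remains to exclude $v(Q(\mathbf y))\ge\nu+\gamma$.

Assume that inequality, and let $\kappa_i\in k$ be the coefficient of $t^\nu$ in $\partial Q/\partial Y_i(\mathbf y)$. These coefficients are not all zero. For $\beta<\gamma$ close to $\gamma$, Taylor's formula gives
$$v\Big(t^{-\nu}Q(\mathbf y|_\beta)+\sum_i\kappa_i(y_i-y_i|_\beta)\Big)\ge\gamma .$$
Thus $\sum\kappa_iy_i$ is the truncation at $\gamma$ of an element of $R$. This contradicts the choice of the basis and proves (7).

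In particular, the $y_i$ are algebraically independent over $R$. Suppose $\tilde y_i\in\mathcal M$ satisfy $v(\tilde y_i-\sigma(y_i|_\beta))\ge\beta$ for all $\beta<\gamma$. Expand about $\sigma(\mathbf y|_\beta)$ and apply (7) to $Q$ and its derivatives. This shows that $y_i\mapsto\tilde y_i$ extends $\sigma$ and preserves valuations.

It remains to choose the $\tilde y_i$ compatibly with the derivations. Let $L_1,\dots,L_q$ generate the left ideal $\mathcal L=\{L\in k[\partial]:Ly\in R\}$, and write $\mathbf L$ for their column. Let $\mathbf T$ be a finite matrix whose rows generate their relations. Since $k$ is injective, the sequence
$$k\xrightarrow{\mathbf L}k^q\xrightarrow{\mathbf T}k^{q'}$$
is exact. So there are $\mathbb R$-linear maps $G,G'$ with $\mathrm{id}=\mathbf LG+G'\mathbf T$ on $k^q$. Applied to coefficients, they act over $\mathcal M$ without lowering valuations.

For $\beta<\gamma$, the column $z=\sigma(\mathbf L(y-y|_\beta))$ has $\mathbf Tz=0$ and valuation at least $\beta$. Therefore $\tilde y=\sigma(y|_\beta)+Gz$ satisfies
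$$\mathbf L\tilde y=\sigma(\mathbf Ly),\qquad v(\tilde y-\sigma(y|_\beta))\ge\beta .$$
By countable saturation, one $\tilde y$ satisfies these conditions for all $\beta<\gamma$. Write $y_i=L_i'y$ and put $\tilde y_i=L_i'\tilde y$. Every operator is a $k$-combination of the $L_i'$ modulo $\mathcal L$, so the extension sends $Ly$ to $L\tilde y$ for every $L$. It therefore commutes with the derivations, contradicting maximality. ∎

Let $z$ list the coordinates of $\varphi$ and the coefficients of the polynomials $g$ in Proposition 4.3. Any tuple $(Z,Z')$ of the same shape as $(z,\partial z)$ determines, by the same formulas, a point $\Phi$, a matrix $\Phi'$, polynomial tuples $G$ and determinants $\Delta_G$. Let $\Psi(Z,Z';s,\theta)$ be the following statement.

> $\Phi\in\Omega$ and $v(\det\Phi')\le1-s$. For all $a\in S$ and $h\ge3e(\Phi,a)$ with $s<v(h)\le s+1$, one of the $G$ satisfies (6) at $(a,h)$.

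This is first order in valued models, with $1,s,\theta$ read as the valuations of three parameters. It holds at $\mathbf z=(z,\partial z,t,t^s,t^\theta)$, and also on a ball of some radius $t^M$ about $\mathbf z$.

To see the last assertion, note that $\varphi$ lies in no null set definable over $\mathbb R$, because $A(\varphi)<\infty$. So $e(\cdot,a)$ is continuous at $\varphi$, uniformly in $a\in S$. For $\Phi$ close to $\varphi$, the pairs $(a,h)$ in question therefore belong to $\mathcal S$. They are bounded in $K$, and (6) implies $v(\Delta_g(b))\le dN$. Hence (6) survives all sufficiently small changes of the coefficients.

**Lemma 5.2.** *There are rationals $s'$ and $\theta'\ge\theta$ with the following property. For every $\eta>0$ there is a tuple $Z(w)$ of polynomials in $d$ variables over $\mathbb R[t^{\mathbb Q}]$ such that $\Psi(Z(w),\partial_wZ(w);s',\theta')$ holds in $H=\mathbb R((t^{\mathbb R}))$ for all $w\in[0,t^\eta]^d$.*

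*Proof.* Let $\Lambda\subseteq K$ be finite and contain $\mathbf z$. Call $\pi:\Lambda\to H$ an *$n$-approximation* if it has the following properties.

* It fixes $t$ and the real numbers in $\Lambda$.
* It preserves signs and comparisons of valuations, and changes valuations by at most $1$.
* Modulo valuation at least $n$, it preserves sums and products within $\Lambda$, and values of restricted analytic functions within $\Lambda\cap k$, for a specified finite set of such functions.

We claim that, for sufficiently large $\Lambda$, $n$ and set of functions, $\Psi$ holds at every tuple congruent to $\pi(\mathbf z)$ modulo valuation at least $n$.

Otherwise, take an ultraproduct of counterexamples along the directed set of these data. We obtain a map from $K$ into the convex hull of $H$ in an ultrapower $H^*$. Compose it with the map to $H^\circ$ given by (F2). The result is an embedding $\iota:K\to H^\circ$ of ordered valued fields that commutes with restricted analytic functions on $k$.

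By Taylor's formula it commutes with them on $K$. Indeed, the valuations of the remainders exceed any integer as the order grows, whereas the valuation of a nonzero element of $H^\circ$ is bounded by an integer. So $\iota$ is elementary by (F2). Thus $\Psi$ holds on the ball of radius $t^M$ about $\iota(\mathbf z)$, in $H^\circ$ and hence in $H^*$. This ball contains the ultraproduct of the counterexamples, a contradiction.

Fix data for which the claim holds, and apply Lemma 5.1 with precision $n+1$. Only finitely many exponents occur in the resulting sums and their pairwise products. Choose a $\mathbb Q$-linear map $\lambda$ from their span to $\mathbb Q$ with $\lambda(1)=1$ and $\lambda(\theta)\ge\theta$. Take it so close to the identity that it preserves the order of these exponents and moves each by less than $1$. To obtain it, approximate by rationals a basis containing $1$, and containing $\theta$ if $\theta$ is irrational. Replace each $t^\gamma$ by $t^{\lambda(\gamma)}$, and put $s'=\lambda(s)$, $\theta'=\lambda(\theta)$. These choices do not depend on $\eta$.

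The required relations, including those involving the $\partial_i$, now amount to finitely many polynomial or analytic equations among finitely many coefficients $\kappa\in k$ and their first derivatives. Differentiate these equations up to order $j$. Since $k$ is an elementary extension of $\mathbb R_{\rm an}$, the resulting system has a real solution $(\kappa_\alpha)$ in place of $(\partial^\alpha\kappa)$. We may also preserve signs and comparisons with $\pm1$, and keep real coefficients constant.

Replace each $\kappa$ by $\sum_{|\alpha|\le j+1}\kappa_\alpha w^\alpha/\alpha!$. The equations then hold up to $O(|w|^j)$, with $\partial_i$ read as $\partial/\partial w_i$. If $j\eta$ is large, evaluation at any $w\in[0,t^\eta]^d$ gives an $n$-approximation $\pi_w$. Moreover, $\pi_w(\partial z)$ is congruent to $\partial_w\pi_w(z)$ modulo valuation at least $n$. Take $Z(w)=\pi_w(z)$. ∎

**Proposition 5.3.** *If a hard point exists, then $\liminf\frac{\log n}{-\log E_n}\ge\theta'$ for some rational $\theta'\ge\theta$.*

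*Proof.* Apply Lemma 5.2 with a small rational $\eta>0$, and put $h=t^{s'+\eta}$. On the cube $[0,t^\eta]^d$ we have $\Phi(w)\in\Omega$ and $|\det\partial_w\Phi|\ge t^{1-s'+\eta}$. Whenever $a\in S$ and $3e(\Phi(w),a)\le h$, one of the maps $G=G(w;a,h)$ satisfies
$$|\det\partial_wG|\ge t^{-\theta'+\eta}\prod_{i=1}^d\big(|G_i|+t^N\big).$$
These statements do not mention the valuation, so they hold with $t$ replaced by any small real $\varepsilon>0$.

The maps $\Phi$ and $G$ are polynomial in $w$, with degrees independent of $\varepsilon$ and $a$, and $|G_i|\le\varepsilon^{-C}$. By Bézout's theorem their fibres contain a bounded number of regular points. The area formula gives, uniformly in $a\in S$,
$$\operatorname{vol}\{w\in[0,\varepsilon^\eta]^d:3e(\Phi(w),a)\le h\}\le C\varepsilon^{\theta'-\eta}\Big(\int_0^{\varepsilon^{-C}}\frac{dy}{y+\varepsilon^N}\Big)^d\le\varepsilon^{\theta'-2\eta}.$$
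Let $\operatorname{card}\alpha\le\frac12\varepsilon^{-\theta'+(d+2)\eta}$. Then $\min_\alpha e(\Phi(w),a)>h/3$ on at least half of the cube. The area formula for $\Phi$ yields
$$\int_\Omega\min_{a\in\alpha}e(x,a)\,dx\ge C^{-1}\varepsilon^{d\eta}\,\varepsilon^{s'+\eta}\,\varepsilon^{1-s'+\eta}=C^{-1}\varepsilon^{1+(d+2)\eta}.$$
This holds for all small $\varepsilon$. So the lower limit is at least $(\theta'-(d+2)\eta)/(1+(d+2)\eta)$. Let $\eta\to0$. ∎

## 6. Constrained quantization dimension and coefficient

**Theorem 6.1.** *Let $P$ be a compactly supported subanalytic probability measure on $\mathbb R^l$, and let $S$ be a nonempty closed subanalytic set. For every semialgebraic norm and every rational $r>0$, the dimension $D_r(P;S)$ exists and is rational.*

*More generally, for compact subanalytic $S$ and any continuous semialgebraic cost $c$, the sequence $\log n/(-\log E_n)$ converges to a rational number.*

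*Proof.* We prove the second statement first. Let $\theta=\limsup\log n/(-\log E_n)$. It is finite because $E_n=O(n^{-\kappa})$. If $\theta=0$, there is nothing more to prove. Otherwise, Proposition 3.1 provides a hard point for this $\theta$. Proposition 5.3 then gives a rational $\theta'$ with
$$\theta\le\theta'\le\liminf\frac{\log n}{-\log E_n}\le\theta .$$

For the first statement take $c(p,a)=\|p-a\|^r$ and fix $a_0\in S$. Points of $S$ outside a large ball are farther than $a_0$ from every point of the support. So we may intersect $S$ with a closed ball. Then $V_n-V_\infty=E_n$, and the second statement applies. ∎

A one-point constraint has dimension $0$. The next theorem supplies all other nonnegative rationals and shows the limits of Theorem 6.1.

**Theorem 6.2.** *Let $r=2$ and let the norm be Euclidean. In suitable dimensions $l$, each of the following occurs with $S$ a compact analytic submanifold.*

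(i) *$P$ is uniform on a compact analytic submanifold, and $D_2(P;S)$ is any prescribed positive rational number.*

(ii) *$P$ is uniform on a compact analytic surface, and $V_n-V_\infty\asymp(n\log n)^{-2}$. Thus $D_2(P;S)=1$, and no $\kappa$-dimensional coefficient is finite and positive.*

(iii) *$P$ is uniform on a compact $C^\infty$ submanifold with boundary, and $D_2(P;S)$ is any prescribed number in $(1,3/2)$, or does not exist.*

*Proof.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Consider a function $g(x,a)=f(x)\cdot p(a)\ge0$ with $\min_ag(x,a)=0$. Here $x$ ranges over a compact manifold embedded by a map $\iota$, the vector function $f$ is smooth, and $p$ is a vector of trigonometric polynomials on $\mathbb T^j$. By adding components to $p$ and zeros to $f$, we may assume that $p$ is an embedding. For large $C$ put
$$X(x)=\big(-\tfrac12f(x),\,0,\,\iota(x)\big),\qquad Y(a)=\big(p(a),\,\sqrt{C-|p(a)|^2},\,0\big).$$
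Then $|X(x)-Y(a)|^2=|X(x)|^2+C+g(x,a)$. Let $P$ be uniform on the image of $X$, and let $S$ be the image of $Y$. We obtain
$$V_n-V_\infty\asymp\inf_{\operatorname{card}\alpha\le n}\int\min_{a\in\alpha}g(x,a)\,dx .$$

Suppose $g$ depends only on $x-a\in\mathbb T^j$, and let $\mu(h)$ be the normalized measure of $\{g\le h\}$. For any $n$ points, the mean of $\min_\alpha g$ is at least the first quantity below. For independent uniform points, its expectation is the second:
$$\sup_{h>0}h\,(1-n\mu(h)),\qquad \int_0^\infty(1-\mu(h))^n\,dh. \tag{8}$$

(i) Take $g=\sum_{i=1}^j(1-\cos(x_i-a_i))^m$. Then $\mu(h)\asymp h^{j/(2m)}$ for small $h$. Both quantities in (8) have order $n^{-2m/j}$, so $D_2=j/m$.

(ii) Take $g=(1-\cos(x_1-a_1))(1-\cos(x_2-a_2))$. Then $\mu(h)\asymp h^{1/2}\log(1/h)$ for small $h$. Both quantities in (8) have order $(n\log n)^{-2}$.

(iii) For $(x,y)\in\mathbb T^3\times[0,\frac12]$ and $a\in\mathbb T^3$, take
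$$g=w(y)\Big(\sum_{i=1}^3\big(2-2\cos(x_i-a_i)\big)-\delta(y)^2\Big)^2,$$
where $w\ge0$ and $0\le\delta\le\frac12$ are smooth. For fixed $y$, the squared factor has $\mu(h)\asymp h^{1/2}(\delta+h^{1/4})$ for $0<h\le1$, uniformly in $\delta$. The same random points serve every $y$, so (8) gives
$$V_n-V_\infty\asymp\int_0^{1/2}w(y)\min\big\{n^{-4/3},(n\delta(y))^{-2}\big\}\,dy. \tag{9}$$

Put $\delta(y)=\exp(-1/y)$ and $w(y)=\exp(-\psi(1/y))$, where
$$\psi(z)=\lambda z\quad(0<\lambda<2)\qquad\text{or}\qquad\psi(z)=z\big(1+\tfrac12\sin\log z\big).$$
Both $\delta$ and $w$ extend smoothly by zero to $y=0$, and $0<\psi'<2$. With $z_n=\frac13\log n$, the right side of (9) equals
$$n^{-4/3}\int_2^\infty\exp\big(-\psi(z)-2(z_n-z)_+\big)\frac{dz}{z^2}.$$
The exponent is $2$-Lipschitz and is largest at $z_n$. Hence this expression is $n^{-4/3+o(1)}\exp(-\psi(z_n))$, and
$$\frac{2\log n}{-\log(V_n-V_\infty)}=\frac6{4+\psi(z_n)/z_n}+o(1).$$
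The first choice of $\psi$ gives $D_2=6/(4+\lambda)$, which ranges over $(1,3/2)$. The second gives lower limit $12/11$ and upper limit $4/3$. ∎

**Remark 6.3.** Take $w=1$ and $\delta(y)=y$ in (9). The data are then analytic, $V_n-V_\infty\asymp n^{-5/3}$, and $D_2=6/5$. If $P$ is conditioned on $y\ge y_0$, for any $0<y_0<\frac12$, the order becomes $n^{-2}$ and the dimension is $1$. Thus the dimension can be decided by arbitrarily small neighbourhoods of a null set, even for a uniform distribution. The mechanism is the instability of real sublevel volumes found by Varchenko [V].

**Remark 6.4.** When the dimension is positive, Theorem 6.1 determines $V_n-V_\infty$ up to a factor $n^{o(1)}$. By Theorem 6.2(ii), this factor cannot be replaced by a constant. We do not know whether it always lies between two powers of $\log n$.

## References

[ATW] D. Abramovich, M. Temkin and J. Włodarczyk, *Functorial embedded resolution via weighted blowings up*, Algebra Number Theory 18 (2024).

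[B] P. Biteng, M. Caguiat, D. Deb, M. K. Roychowdhury and B. Vela Villanueva, *Constrained quantization for a uniform distribution*, arXiv:2312.16615.

[BCR] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[BW] J. A. Bucklew and G. L. Wise, *Multidimensional asymptotic quantization theory with $r$th power distortion measures*, IEEE Trans. Inform. Theory 28 (1982).

[CLR] G. Comte, J.-M. Lion and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math. 44 (2000).

[DL] L. van den Dries and A. H. Lewenberg, *$T$-convexity and tame extensions*, J. Symbolic Logic 60 (1995).

[DMM] L. van den Dries, A. Macintyre and D. Marker, *The elementary theory of restricted analytic fields with exponentiation*, Ann. of Math. 140 (1994).

[FK] A. Fornasiero and E. Kaplan, *Generic derivations on o-minimal structures*, J. Math. Log. 21 (2021).

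[GL] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730, Springer, 2000.

[H] E. Hrushovski, *On pseudo-finite dimensions*, Notre Dame J. Form. Log. 54 (2013).

[K] I. Kaplansky, *Maximal fields with valuations*, Duke Math. J. 9 (1942).

[KP] E. Kaplan and N. Pynn-Coates, *Monotone $T$-convex $T$-differential fields*, arXiv preprint, 2023.

[M] M. McQuillan, *Very functorial, very fast, and very easy resolution of singularities*, Geom. Funct. Anal. 30 (2020).

[MR] M.-H. Mourgues and J.-P. Ressayre, *Every real closed field has an integer part*, J. Symbolic Logic 58 (1993).

[MW] J. Maříková and E. Walsberg, *The Hausdorff dimension of metric spaces definable in o-minimal expansions of the real field*, arXiv:1510.07196.

[N] B. H. Neumann, *On ordered division rings*, Trans. Amer. Math. Soc. 66 (1949).

[PR1] M. Pandey and M. K. Roychowdhury, *Constrained quantization for probability distributions*, arXiv:2305.11110.

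[PR2] M. Pandey and M. K. Roychowdhury, *Constrained quantization for the Cantor distribution*, J. Fractal Geom. 11 (2024), 319–341.

[Q] C. Qian, *Asymptotics of constrained quantization for compactly supported measures*, arXiv:2505.10801.

[S] T. Scanlon, *A model complete theory of valued $D$-fields*, J. Symbolic Logic 65 (2000).

[T] M. Temkin, *Metrization of differential pluriforms on Berkovich analytic spaces*, in Nonarchimedean and Tropical Geometry, Springer, 2016.

[V] A. N. Varchenko, *Newton polyhedra and estimation of oscillating integrals*, Funct. Anal. Appl. 10 (1976).
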